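# High Precision SVD of Integer Matrices with Separated Singular Values in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual methods for refining a singular value decomposition (SVD) to $b$ bits multiply full size matrices whose entries have about $b$ bits. We show that these products can be avoided when the input entries are much shorter than $b$ and the singular values are separated. Let $M$ be an $m\times n$ matrix of Gaussian integers, $m\ge n$. Suppose that $m$, $\|M\|$, and the inverses of the least singular value and of the gaps between singular values are at most $2^h$. From an approximation with $O(h)$ correct bits, a deterministic iteration gives the thin SVD to $b\ge h$ bits in
$$\tilde O\big(mn^{\omega-1}h^{\omega-2}b^{3-\omega}+mnb\big)$$
bit operations, where $\omega$ is an admissible exponent for matrix multiplication. With the classical matrix product this is $\tilde O(mn^2h+mnb)$, the cost of one low precision product plus the length of the output. A Las Vegas variant reaches residual $2^{-b}$ for every Gaussian integer matrix. Its cost adapts to clusters, and it has a bound that involves no gap, only the largest multiplicity of a singular value. The iteration recovers a block Krylov matrix exactly by rounding, and then performs a Newton step on its moments.

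## 1. Introduction

### 1.1. Notations and main goal

Let $M\in\mathbb Z[\mathrm i]^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$. The norm $\|\cdot\|$ is the spectral norm, and $a\ge1$ is an integer such that
$$m\le 2^a,\qquad \|M\|\le 2^a .$$
A floating point matrix takes this form after scaling by a power of two. An SVD is a triplet $(U,V,\Sigma)$ with $U^*U=V^*V=I_n$, $\Sigma=\operatorname{diag}(\sigma_j)$ and $MV=U\Sigma$.

We fix a real number $\omega\le 3$ strictly larger than the exponent of matrix multiplication. The choice $\omega=3$ corresponds to the classical product. Costs are counted in bit operations, with fast integer multiplication, and $\tilde O$ hides powers of the logarithms of the dimensions and of the precision. Thus two $q\times q$ matrices with $b$-bit entries are multiplied in $\tilde O(q^\omega b)$ operations.

Armentano and Yakoubsohn [1] construct SVD iterations of every order which use no matrix inversion. In their experiments a 64-bit decomposition is refined to several thousand bits. For a square matrix, any fixed order leads to a cost $\tilde O(n^\omega b)$, whereas the result has only about $n^2b$ bits. Our goal is to remove this discrepancy.

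We put
$$A=M^*M,\qquad \lambda_j=\sigma_j^2,\qquad \Lambda=\operatorname{diag}(\lambda_j),\qquad C=\begin{pmatrix}I_n\\ M\end{pmatrix}.$$

**Definition 1.1.** Let $Y$ be a complex $(n+m)\times n$ matrix and let $D=\operatorname{diag}(d_1\ge\dots\ge d_n)$ be real, both dyadic with at most $3\beta$ fractional bits. The pair $(Y,D)$ is a *$\beta$-approximation* if some unitary matrix $V$ satisfies
$$\|Y-CV\|\le2^{-\beta},\qquad \|V^*AV-D\|\le 2^{-\beta}.$$
We denote by $Y_1$ the first $n$ rows of $Y$ and by $Y_2$ the other rows.

Weyl's inequality then gives $|d_j-\lambda_j|\le2^{-\beta}$.

Let $\gamma_k(D)$ be the least integer $\gamma\ge0$ such that $d_j-d_{j+k}\ge2^{-\gamma}$ for all $j\le n-k$. It is $+\infty$ if there is no such integer, and $0$ if $k\ge n$. For $1\le s\le n$ we set
$$w_s(D)=a\lceil n/s\rceil+\sum_{l\ge1}\gamma_{ls}(D). \tag{1.1}$$
This quantity controls the number of bits lost by a step of block size $s$. Note that $w_n(D)=a$.

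### 1.2. Construction of the method

Split the approximate eigenvectors of $A$ into $s$ groups of at most $p=\lceil n/s\rceil$ vectors. Add the vectors of each group and round the sums to $t$ bits, where $t$ is somewhat smaller than the current accuracy. This gives an $n\times s$ matrix $W$. The method rests on three facts.

* The entries of $A^kW$ lie in $2^{-t}\mathbb Z[\mathrm i]$. For $k\le p$ the current decomposition gives them so accurately that rounding recovers them *exactly*.
* The linearization of the equations for the moments $W^*A^kW$ splits into $s^2$ scalar partial fraction problems.
* The products involved can be arranged so that one of their three dimensions is at most $s$.

As the accuracy grows, $p$ may grow and $s$ may shrink. Longer numbers therefore appear in smaller products.

We now define the map $H_\ell$ precisely. It depends on two absolute integer constants $c_1<c$, which are chosen in Section 5. Let $\ell\ge2a$ be an integer, let $\beta=c\ell$ and $t=\beta-c_1\ell$, and let $(Y,D)$ be a $\beta$-approximation. We use the following objects.

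* $s$ is the least integer with $w_s(D)\le\ell$, and $p=\lceil n/s\rceil$.
* The *groups* are $J_r=\{j\le n: j\equiv r \bmod s\}$ for $1\le r\le s$. We write $r(j)$ for the index of the group of $j$. The $n\times s$ matrix $\Pi$ has ones in the positions $(j,r(j))$ and zeros elsewhere. We put $\chi_r(x)=\prod_{j\in J_r}(x-d_j)$.
* The *clusters* are the intervals obtained by cutting $\{1,\dots,n\}$ wherever $d_j-d_{j+1}\ge2^{-\ell}$. We write $i\sim j$ when $i$ and $j$ lie in the same cluster. The term *block diagonal* refers to this partition.
* $\operatorname{Res}_j f$ is the sum of the residues of $f$ at the points of the set $\{d_i:i\sim j\}$.
* For a monic polynomial $\chi$ of degree $e$, $\Phi_\chi[u_k]$ is the fraction $P/\chi$, with $\deg P<e$, whose expansion at infinity begins with $\sum_{k<e}u_kx^{-k-1}$. Its numerator $P$ is the polynomial part of $\chi(x)\sum_{k<e}u_kx^{-k-1}$.

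**The map $H_\ell$.**

1. Let $W$ be $Y_1\Pi$ rounded to $2^{-t}\mathbb Z[\mathrm i]$.
2. For $0\le k\le p$, let $T_k$ be $YD^k(Y_1^*W)$ rounded to $2^{-t}\mathbb Z[\mathrm i]$, and let $K_k$ be its first $n$ rows. For $k<p$ put $S_k=K_k^*K_0$ and $S_{p+k}=K_k^*K_p$.
3. For each pair $(r,r')$ put $\hat\phi=\Phi_{\chi_r\chi_{r'}}[(S_k-\Pi^*D^k\Pi)_{rr'}]$. For $i\in J_r$ put
$$\begin{cases}\hat F_{ir'}=\operatorname{Res}_i\hat\phi & \text{if no } j\in J_{r'} \text{ has } j\sim i,\\[2pt] \hat F_{ir'}=\tfrac12\operatorname{Res}_i\hat\phi,\quad \hat E_{ij}=\operatorname{Res}_i\big((x-\tfrac{d_i+d_j}2)\hat\phi\big)&\text{if } j\in J_{r'},\ j\sim i.\end{cases}\tag{1.2}$$
The other entries of $\hat E$ are zero. Replace $\hat E$ by its Hermitian part.
4. Find a block diagonal unitary $Q$ and a real diagonal $D'$, nonincreasing in each block, with $\|Q^*(D+\hat E)Q-D'\|\le2^{-2\beta}$. If all clusters are singletons, take $Q=I$.
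5. For $k<p$ put $R_k=T_k-(YQ)D'^k\,Q^*(\Pi+\hat F)$. For each row index $u$ and each $j\in J_r$ put $\hat\Delta_{uj}=\operatorname{Res}_j\Phi_{\chi_r}[(R_k)_{ur}]$.
6. Return $\big((Y+\hat\Delta)Q,\ D'\big)$.

The method applies $H_\ell$ repeatedly, replacing $\ell$ by $\lfloor3\ell/2\rfloor$ after each step.

### 1.3. Main results

The first theorem concerns the regular case of [1], where the singular values are positive and distinct.

**Theorem 1.2.** *There are an absolute constant $c'$ and a deterministic algorithm with the following property. Let $h\ge a$ be an integer such that*
$$\sigma_j-\sigma_{j+1}\ge2^{-h}\quad(1\le j<n),\qquad \sigma_n\ge2^{-h}.$$
*Given $h$, an integer $b\ge h$, and a dyadic triplet within $2^{-c'h}$ of an SVD of $M$, the algorithm returns a dyadic triplet within $2^{-b}$ of an SVD of $M$. It uses*
$$\tilde O\big(mn^{\omega-1}h^{\omega-2}b^{3-\omega}+mnb\big)\tag{1.3}$$
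*bit operations. For $b\ge nh$ this is $\tilde O(mnb)$, even with the classical matrix product.*

The second theorem needs no initial approximation, and it allows multiple and zero singular values.

**Theorem 1.3.** *There is a Las Vegas algorithm which, given any $M\in\mathbb Z[\mathrm i]^{m\times n}$, the bound $a$ and an integer $b\ge a$, returns dyadic matrices $U,V$ and a nonnegative diagonal $\Sigma$ with*
$$\max\big(\|U^*U-I_n\|,\ \|V^*V-I_n\|,\ \|MV-U\Sigma\|\big)\le2^{-b}.$$
*Its expected cost satisfies both of the following bounds.*

1. *For all integers $\mu\ge1$ and $h\ge a$ such that $\sigma_j-\sigma_{j+\mu}\ge2^{-h}$ for $j\le n-\mu$, it is*
$$\tilde O\big(mnb\,(\mu+nh/b)^{\omega-2}\big).$$
2. *If no singular value has multiplicity greater than $\nu$, it is*
$$\tilde O\Big(mnb\,\big(\nu+n\sqrt{a/b}\,\big)^{\omega-2}\Big).$$

*The algorithm does not need to know $\mu$, $h$ or $\nu$.*

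### 1.4. Bit complexity

Table 1 gives the costs for a square matrix in the regular case, without logarithmic factors.

| | any $b\ge h$ | $b=nh$ | $b=nh$, classical product |
|---|---|---|---|
| Refinement by full size products | $n^\omega b$ | $n^{\omega+1}h$ | $n^4h$ |
| Theorem 1.2 | $n^\omega h^{\omega-2}b^{3-\omega}+n^2b$ | $n^3h$ | $n^3h$ |
| Length of the output | $n^2b$ | $n^3h$ | $n^3h$ |

*Table 1.*

The gain is the factor $\min(n,b/h)^{\omega-2}$. For $b\ge nh$ the cost is optimal up to logarithmic factors, since the output has to be written. By Theorem 1.3(2), a gain of $\min(n,\sqrt{b/a})^{\omega-2}$ remains for every integer matrix with distinct singular values, however close they are, when the error is measured by the residual.

There is no gain when $b$ is comparable to $a$, or when a multiplicity is comparable to $n$. We do not claim that (1.3) is optimal for $b<nh$. The results are asymptotic, and we report no numerical experiments.

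### 1.5. Outline of this paper

Section 2 discusses earlier work. Section 3 shows how to evaluate the formulas of $H_\ell$ quickly, and Section 4 treats the diagonal blocks. Section 5 proves the convergence and the cost of one step. Theorems 1.2 and 1.3 are deduced in Sections 6 and 7.

## 2. Related works and discussion

### 2.1. Refinement and numerical diagonalization

Refinement of the SVD by matrix products is studied by Davies and Smith [4], van der Hoeven and Yakoubsohn [6], Ogita and Aishima [12], and Armentano and Yakoubsohn [1]. For the symmetric eigenproblem see [11] and the recent work [17]. All these iterations form full size products at a precision comparable to the target.

Spectral bisection gives backward error $2^{-b}$ without any initial approximation. It uses a number of full size products that is polynomial in $b+\log n$; see Banks, Garza-Vargas, Kulkarni and Srivastava [2], and Shah [14] for the Hermitian case. We use [14] at low precision only.

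### 2.2. Integer matrices

Pan and Chen [13] study the eigenproblem through the characteristic polynomial. Dey, Kannan, Ryder and Srivastava [5] approximate the Jordan form of any integer matrix in $\tilde O(n^{\omega+3}a+n^4a^2+n^\omega b)$ operations.

Srivastava [15, (Q1), (Q2)] proposes $\tilde O(n^{\omega+1}a)$ as a goal for forward error diagonalization, and asks about the Hermitian case. This is also the cost of building one full Krylov matrix by matrix products. When $m=n$ and $h=O(a)$, the bound (1.3) is at most $\tilde O(n^3a+n^2b)$. Because of its gap assumption, Theorem 1.2 does not settle those questions for all matrices.

The closest result in spirit concerns inversion. Storjohann [16] inverts a well conditioned integer matrix in $\tilde O(n^3a)$ operations, which is the size of the inverse. Jeannerod and Villard [7] had obtained the analogous result for generic polynomial matrices. Theorem 1.2 is a counterpart for the SVD.

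### 2.3. Origin of the ingredients

Block moments of an integer matrix are the basis of the determinant algorithm of Kaltofen and Villard [8]. Schemes in which the block size is halved while the entries grow appear in [7] and in Villard's recent algorithm for determinants over a ring [18]. Recovering nodes and weights from moments goes back to Prony.

Bostan, Jeannerod and Schost [3] reduce products by structured matrices to polynomial matrix products. Proposition 3.3 is a variant in which all degrees are $O(p)$, and this is what limits the loss of precision. The sources of the auxiliary Proposition 4.2 are indicated in Section 4.

To our knowledge, the new element is the iteration itself. It extracts the starting block from the approximate eigenvectors, obtains the Krylov matrix by rounding, and uses a Newton step that decouples for this particular block.

## 3. Fast arithmetic on the groups

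In Sections 3 and 5 we keep the notations of Section 1.2. We write $X\lesssim\varepsilon$ when $\|X\|\le2^{O(\ell)}\varepsilon$, with an absolute implied constant that **does not depend on $c$ or $c_1$**. Since $pa\le\ell$, the quantities $m$, $2^p$, $\|C\|$, $\|A\|^{2p}$ and $\|D\|^{2p}$ are all $\lesssim1$.

To *compute* a quantity means to produce it with $3\beta$ fractional bits and an error at most $2^{1-3\beta}$ in each entry. The data of the statements below are dyadic, have $O(\beta)$ bits, and are $\lesssim1$.

### 3.1. Scalar problems

**Lemma 3.1.** *Each cluster has at most $s$ elements, and so meets each group at most once. For all $j$ and $r$,*
$$\prod_{i\in J_r,\ i\not\sim j}|d_j-d_i|\ge2^{-4\ell}.\tag{3.1}$$

*Proof.* Among any $s$ consecutive gaps $d_i-d_{i+1}$, one is at least $2^{-\gamma_s}/s\ge2^{-\gamma_s-a}\ge2^{-\ell}$. This proves the first claim.

Let $i_0<i_1<\cdots$ be the elements of $J_r$ larger than $j$. For $l\ge1$ we have $i_l-j>ls$, hence $d_j-d_{i_l}\ge2^{-\gamma_{ls}}$. If $i_0\not\sim j$, then $d_j-d_{i_0}\ge2^{-\ell}$. By (1.1) these indices contribute at least $2^{-2\ell}$ to the product. The same holds for the indices smaller than $j$. ∎

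We need one result on polynomial evaluation, from Kobel and Sagraloff [10, Theorem 9]; see also Kirrinnis [9].

> A polynomial of degree $e$ and coefficient $1$-norm at most $2^\tau$ can be evaluated at $e$ points of modulus at most $2^\Gamma$, with error $2^{-L}$, in $\tilde O(e(L+\tau+e\Gamma))$ bit operations. Here $\tau,\Gamma\ge1$.

In our applications $e\le2p$, $\Gamma=O(a)$ and $L,\tau=\tilde O(\beta)$. One such evaluation therefore costs $\tilde O(p\beta)$.

**Lemma 3.2.** *Fix $r$ and $r'$. Each of the following can be computed in $\tilde O(p\beta)$ operations.*

1. *The sums $\sum_{j\in J_r}v_jd_j^k$ for $0\le k<2p$, given the $v_j$.*
2. *The polynomial of degree less than $|J_r|$ with given values at the $d_j$, $j\in J_r$. Its coefficients are $\lesssim1$.*
3. *The numbers $\operatorname{Res}_j\Phi_\chi[u_k]$ and $\operatorname{Res}_j(x\,\Phi_\chi[u_k])$ for all $j\in J_r$, given the $u_k$, where $\chi=\chi_r$ or $\chi=\chi_r\chi_{r'}$. As linear forms in $(u_k)$, they have norm $\lesssim1$.*

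*Items 1 and 2 remain true if $D$ is replaced by a real dyadic diagonal $D'$ with $\|D'-D\|\le2^{-\ell-2}$.*

*Proof.* Adding fractions along a binary tree gives the numerator and the denominator of $\sum_{j\in J_r}v_j/(x-d_j)$. The sums of item 1 are the first $2p$ coefficients of its expansion at infinity. They are obtained by Newton's iteration for the inverse of a power series.

This computation has $O(\log 2p)$ levels of sums, products and truncations of polynomials, and the total degree at each level is $O(p)$. All the exact intermediate polynomials are $\lesssim1$, so each level amplifies errors by at most $2^{O(\ell)}$. Hence $O(\beta\log 2p)$ working bits suffice. With Kronecker substitution the cost is $\tilde O(p\beta)$.

The interpolant of values $g_j$ is the numerator obtained for $v_j=g_j/\chi_r'(d_j)$. The values $\chi_r'(d_j)$ require one multipoint evaluation, and $|\chi_r'(d_j)|\ge2^{-4\ell}$ by Lemma 3.1. This proves item 2. Passing to $D'$ at most halves each distance within a group, so the lower bound becomes $2^{-4\ell-p}$ and the argument is unchanged.

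For item 3, write $\Phi_\chi[u_k]=P/\chi$. The numerator comes from one polynomial product, and $P\lesssim\max_k|u_k|$. Counted with multiplicity, at most two roots of $\chi$ belong to the cluster of $j$. Take the union of the discs of radius $\varrho=2^{-\ell-1}$ around these roots. It contains no other root. A point $x$ of its boundary is at distance $\varrho$ from one center $d_i$, and at distance at least $\varrho$ from the other. It also satisfies $|x-d|\ge|d_i-d|/2$ for every remaining root $d$. By (3.1),
$$|\chi(x)|\ge\varrho^2\,2^{-2p}\,2^{-8\ell}.$$
Integrating along this boundary gives the bound on the linear forms.

It remains to evaluate them. Two distinct nodes differ by at least $2^{-3\beta}$. Hence $|\chi'(d)|\ge2^{-3\beta-8\ell}$ at a simple root $d$, where the residue is $P(d)/\chi'(d)$. At a double root we have $|\chi''(d)|\ge2^{-8\ell}$, and the principal part is
$$\frac{2P(d)/\chi''(d)}{(x-d)^2}+\frac{2P'(d)/\chi''(d)-2P(d)\chi'''(d)/(3\chi''(d)^2)}{x-d}.$$
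So a bounded number of multipoint evaluations with $O(\beta)$ bits suffices. ∎

### 3.2. Krylov products

**Proposition 3.3.** *Let $Z$ be $(n+m)\times n$ and let $G$ be $n\times s$. The matrices $ZD^kG$, $0\le k\le p$, can all be computed in $\tilde O(mns^{\omega-2}\beta)$ operations. The same holds for $D'$ as in Lemma 3.2.*

*Proof.* For each pair $(r,r')$, interpolate the values $G_{jr'}$ at the nodes $d_j$, $j\in J_r$. Let $g_l$ be the $s\times s$ matrix formed by the coefficients of $x^l$ in these polynomials. Then $G=\sum_{l<p}D^l\Pi g_l$. With $z_k=ZD^k\Pi$ we get
$$ZD^kG=\sum_{l<p}z_{k+l}\,g_l=[x^{k+p-1}]\Big(\sum_{i<2p}z_ix^i\Big)\Big(\sum_{l<p}g_lx^{p-1-l}\Big).\tag{3.2}$$

The entries of the $z_k$ are sums as in Lemma 3.2(1). Since $ps\le2n$, all the $g_l$ and $z_k$ cost
$$\tilde O\big((s^2+ms)p\beta\big)=\tilde O(mn\beta).$$
They are $\lesssim1$, so $O(\ell)$ guard bits suffice for (3.2).

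By Kronecker substitution, (3.2) reduces to a bounded number of products of an $(n+m)\times s$ matrix by an $s\times s$ matrix, with integer entries of $O(p\beta)$ bits. They cost $\tilde O((m/s)s^\omega p\beta)=\tilde O(mns^{\omega-2}\beta)$. ∎

## 4. Diagonalization of the blocks

The algorithms of this section are needed only for Theorem 1.3.

### 4.1. The polar factor

For $X\in\mathbb C^{N\times q}$ with $\|X^*X-I\|\le1/4$, put $\operatorname{pol}(X)=X(X^*X)^{-1/2}$. The binomial series shows that this map is Lipschitz with an absolute constant. Since $\|\operatorname{pol}(X)-X\|=\max_i|\sigma_i(X)-1|$, we have
$$\|\operatorname{pol}(X)-X\|\le\|X^*X-I\|,\qquad\|\operatorname{pol}(X)-\Omega\|\le2\|X-\Omega\|\quad\text{if }\Omega^*\Omega=I.\tag{4.1}$$

**Lemma 4.1.** *The matrix $\operatorname{pol}(X)$ can be approximated to $b$ bits in $\tilde O(Nq^{\omega-1}b)$ operations.*

*Proof.* We use the Newton–Schulz map $X\mapsto X(3I-X^*X)/2$, which is the first member of the family in [1, Section 3]. It preserves the polar factor and replaces $E=X^*X-I$ by $(E^3-3E^2)/4$. So $O(\log 2b)$ iterations suffice. Each of them amplifies rounding errors by a bounded factor. ∎

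### 4.2. Blocks without a gap assumption

The next proof combines three known devices. Clusters are shifted and rescaled as in [11]. The precision is split into two halves as in the half-gcd algorithm. Between the halves, a correction of high order is obtained by repeated solves with a fixed diagonal, as in [1].

**Proposition 4.2.** *Let $B$ be a dyadic Hermitian matrix of order $q$ with $\|B\|\le1$. In expected time $\tilde O(q^\omega b)$, a Las Vegas algorithm finds a real diagonal $D$ and a dyadic $X$, with $\|X^*X-I\|\le1/4$, such that $Q=\operatorname{pol}(X)$ satisfies $\|Q^*BQ-D\|\le2^{-b}$.*

*Proof.* We use the following consequence of Shah [14, Theorem 4.2]. With probability at least $1/2$, and in $q^\omega\log^{O(1)}(q/\varepsilon)$ bit operations, one finds $X$ and a real diagonal $D$ with $\|B-XDX^*\|\le\varepsilon$ and $\|X^*X-I\|\le\varepsilon$. Take $\varepsilon=2^{-b-5}/q$, and repeat until both residuals have Frobenius norm at most $2^{-b-5}$. By (4.1) this solves our problem in expected time $q^\omega(b+\log q)^{O(1)}$.

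Let $(q_0,b_0)$ be the parameters of the initial call and put $L=30+\lceil\log_2b_0\rceil$. A call with $b\le40L\log_2(2q_0)$ uses the algorithm above. Otherwise put
$$f=\lceil b/L\rceil,\qquad\varepsilon=2^{-\lceil b/2\rceil},\qquad g=2^f\varepsilon,$$
and note that $9q2^{-f}\le2^{-f/2}$.

*First half.* A recursive call with $\lceil b/2\rceil$ bits transforms $B$ into $D+R$ with $\|R\|\le\varepsilon$. Sort $D$ and cut it into blocks at every gap of length at least $g$.

*Decoupling.* Let $R^{\rm o}$ be the part of $R$ outside the diagonal blocks. Define the skew Hermitian matrix $N$ by $N_{ij}=R^{\rm o}_{ij}/(d_j-d_i)$ outside the blocks and $N_{ij}=0$ inside them. Then $DN-ND=-R^{\rm o}$ and $\|N\|\le\|R^{\rm o}\|_F/g$. We have
$$e^{-N}De^{N}-D=-\int_0^1e^{-uN}R^{\rm o}e^{uN}\,du,$$
and $\|e^{-uN}Ze^{uN}-Z\|_F\le2u\|N\|\|Z\|_F$ for every $Z$. Therefore
$$e^{-N}(D+R)e^N=D+(R-R^{\rm o})+R',\qquad\|R'\|_F\le3\|R\|_F\|R^{\rm o}\|_F/g .$$

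Repeat this transformation $2L$ times with the same $D$. As long as $\|R\|_F\le3q\varepsilon$, we have $\|R'\|_F\le2^{-f/2}\|R^{\rm o}\|_F$. The successive $R'$ thus decrease geometrically. Since $\|R\|_F\le q\varepsilon$ at the start, the bound $3q\varepsilon$ persists.

We work with $4b$ fractional bits and keep $N$ skew Hermitian. This adds at most $2^{-2b}$ to each $\|R'\|_F$, which does not affect these conclusions. At the end $\|R^{\rm o}\|_F\le2^{-b-3}$. Since $\|N\|\le2^{-f/2}$, each exponential needs $O(L)$ Taylor terms.

*Second half.* From each diagonal block subtract $d_jI$, where $j$ is one of its indices. The result has norm at most $qg+3q\varepsilon\le2qg$. Divide it by a power of two in $[4qg,8qg]$, and diagonalize it recursively with $\lfloor b/2\rfloor+2f$ bits. After scaling back, the error is at most $8q2^{-f-b}\le2^{-b-3}$. Finally, let $X$ be the product of all the unitary factors, each evaluated to $4b$ bits. By (4.1) the total error is at most $2^{-b}$.

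*Cost.* Apart from its recursive calls, a call costs $\tilde O(L^2q^\omega b)$. The recursive calls use at most $(\frac12+\frac3L)b\le0.6\,b$ bits, so the depth is at most $2L$. The orders in the second half add up to $q$. Hence the sum of $q^\omega b$ over the calls of a given depth is at most
$$(1+6/L)^{2L}q_0^\omega b_0=O(q_0^\omega b_0).$$
A leaf of order $q$ costs $q^\omega\log^{O(1)}(2q_0b_0)$. Summing over all depths gives the result. ∎

## 5. Convergence analysis: a general result

For $\ell\ge2a$ put
$$s(\ell)=\min\{s: w_s(\Lambda)\le\ell/2\}\le n .$$

**Theorem 5.1.** *The constants $c_1$ and $c\ge8$ can be chosen so that the following holds for every $M$ and every $\ell\ge2a$. If $(Y,D)$ is a $c\ell$-approximation, then $H_\ell(Y,D)$ is a $c\lfloor3\ell/2\rfloor$-approximation. The block size satisfies $s\le s(\ell)$, and the expected cost is $\tilde O(mns^{\omega-2}\ell)$. If all clusters are singletons, the computation is deterministic.*

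We first replace the unitary matrix of Definition 1.1 by one that separates the clusters exactly.

**Lemma 5.2.** *If $c$ is large enough, there is a unitary $V$ such that $B=V^*AV$ is block diagonal and*
$$Y-CV\lesssim2^{-\beta},\qquad B-D\lesssim2^{-\beta}.$$

*Proof.* Let $V_0$ be as in Definition 1.1. Write $A=V_1\Lambda V_1^*$ with $V_1$ unitary, and put $\Omega=V_1^*V_0$. Then $\|\Lambda\Omega-\Omega D\|\le2^{-\beta}$. If $i\not\sim j$, then $|\lambda_i-d_j|\ge2^{-\ell-1}$, so $\Omega_{ij}\lesssim2^{-\beta}$.

Let $\Omega'$ be the polar factor of the block diagonal part of $\Omega$. It is block diagonal, and $\Omega'-\Omega\lesssim2^{-\beta}$ by (4.1). The matrix $V=V_1\Omega'$ has the required properties. ∎

*Proof of Theorem 5.1.* Put $\eta=2^{-t}$, and take $V$ and $B$ from Lemma 5.2. We shall fix $c_1$ first, and then take $c$ so large that a finite number of quantities $\lesssim\eta$ are small. The errors committed in computing the formulas of $H_\ell$ are $\lesssim2^{-3\beta}\le\eta^2$. They are included in the estimates below.

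*Exactness of the Krylov matrix.* Put $G=V^*W$. Then $CA^kW=(CV)B^kG$. The three differences $Y-CV$, $D-B$ and $Y_1^*W-G$ are $\lesssim2^{-\beta}$. By telescoping,
$$YD^k(Y_1^*W)-CA^kW\lesssim2^{-\beta}\qquad(k\le p).$$
The implied constant does not depend on $t$, since only $W\lesssim1$ has been used. We fix $c_1$ so that this error is less than $2^{c_1\ell-\beta-1}=\eta/2$. The entries of $CA^kW$ lie in $\eta\mathbb Z[\mathrm i]$. Therefore step 2 gives exactly
$$T_k=(CV)B^kG\quad(k\le p),\qquad S_k=W^*A^kW=G^*B^kG\quad(k<2p).\tag{5.1}$$

*Normalization.* By step 1 we have $G-\Pi\lesssim\eta$. For a cluster $\mathcal C$, consider the square matrix
$$G_{\mathcal C}=(G_{i,r(j)})_{i,j\in\mathcal C}.$$
The indices $r(j)$, $j\in\mathcal C$, are distinct by Lemma 3.1, so $G_{\mathcal C}-I\lesssim\eta$. Let $\Omega$ be the block diagonal matrix with blocks $\operatorname{pol}(G_{\mathcal C})$. Then $\Omega-I\lesssim\eta$.

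Replace $(V,B,G)$ by $(V\Omega,\Omega^*B\Omega,\Omega^*G)$. The identities (5.1) persist, $B$ stays block diagonal, and every $G_{\mathcal C}$ becomes Hermitian. For this new triple put
$$F=G-\Pi,\qquad E=B-D,\qquad\Delta=CV-Y .$$
Then $F,E,\Delta\lesssim\eta$, the matrix $E$ is Hermitian and block diagonal, and
$$F_{i,r(j)}=\overline{F_{j,r(i)}}\qquad(i\sim j).\tag{5.2}$$

*The Newton step on the moments.* Expanding (5.1) gives, for $k<2p$,
$$S_k-\Pi^*D^k\Pi-L_k\lesssim\eta^2,\tag{5.3}$$
where
$$L_k=\Pi^*D^kF+F^*D^k\Pi+\sum_{l<k}\Pi^*D^lED^{k-1-l}\Pi .$$
The $(r,r')$ entry of $\sum_{k\ge0}L_kx^{-k-1}$ is
$$\phi(x)=\sum_{i\in J_r}\frac{F_{ir'}}{x-d_i}+\sum_{j\in J_{r'}}\frac{\overline{F_{jr}}}{x-d_j}+\sum_{\substack{i\in J_r,\ j\in J_{r'}\\ i\sim j}}\frac{E_{ij}}{(x-d_i)(x-d_j)} .$$
This is a proper fraction whose denominator divides $\chi_r\chi_{r'}$, also when $r=r'$. Hence $\phi=\Phi_{\chi_r\chi_{r'}}[(L_k)_{rr'}]$.

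Fix $i\in J_r$. If its cluster does not meet $J_{r'}$, then $\operatorname{Res}_i\phi=F_{ir'}$. Otherwise the cluster meets $J_{r'}$ in a single index $j$. By (5.2), the terms of $\phi$ with poles in this cluster are then
$$F_{ir'}\Big(\frac1{x-d_i}+\frac1{x-d_j}\Big)+\frac{E_{ij}}{(x-d_i)(x-d_j)} .$$
Whether or not $d_i=d_j$, it follows that
$$\operatorname{Res}_i\phi=2F_{ir'},\qquad\operatorname{Res}_i\big((x-\tfrac{d_i+d_j}2)\phi\big)=E_{ij}.$$
So the formulas (1.2), applied to $\phi$, return all the entries of $F$ and $E$. By (5.3) and Lemma 3.2(3),
$$\hat F-F\lesssim\eta^2,\qquad\hat E-E\lesssim\eta^2.\tag{5.4}$$

*The new diagonal.* Step 4 and (5.4) give
$$(VQ)^*A(VQ)-D'=Q^*BQ-D'\lesssim\eta^2 .\tag{5.5}$$
Weyl's inequality in each block gives $D'-D\lesssim\eta$. For $c$ large we thus have $\|D'-D\|\le2^{-\ell-2}$. In particular $D'$ is nonincreasing, and Proposition 3.3 applies to it.

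*The new vectors.* By (5.4) and (5.5), $QD'^kQ^*(\Pi+\hat F)-B^kG\lesssim\eta^2$. Hence (5.1) gives $R_k-\Delta B^kG\lesssim\eta^2$. Since $\Delta\lesssim\eta$ and $B^kG-D^k\Pi\lesssim\eta$, we obtain
$$R_k-\Delta D^k\Pi\lesssim\eta^2\qquad(k<p).$$
Moreover
$$\Phi_{\chi_r}[(\Delta D^k\Pi)_{ur}]=\sum_{j\in J_r}\frac{\Delta_{uj}}{x-d_j}.$$
Lemma 3.2(3) then gives $\hat\Delta-\Delta\lesssim\eta^2$, that is,
$$(Y+\hat\Delta)Q-C(VQ)\lesssim\eta^2.\tag{5.6}$$

The errors (5.5) and (5.6) are at most $2^{-(2c-c_2)\ell}$, where $c_2$ does not depend on $c$. For $c\ge2c_2$ this is at most $2^{-3c\ell/2}$, which proves the first assertion.

*The block size.* Let $s_0=s(\ell)$. Each $\gamma_{ls_0}(\Lambda)$ is at most $\ell/2$, and $\|D-\Lambda\|\le2^{-\beta}$. So $\gamma_{ls_0}(D)\le\gamma_{ls_0}(\Lambda)+1$, and
$$w_{s_0}(D)\le w_{s_0}(\Lambda)+\lceil n/s_0\rceil\le2w_{s_0}(\Lambda)\le\ell .$$
Hence $s\le s_0$.

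*The cost.* We use $ps\le2n$, and the fact that the cluster sizes $q$ satisfy $q\le s$ and $\sum q=n$. Table 2 lists the operations.

| Operation | Cost, up to a factor $\tilde O(\beta)$ |
|---|---|
| The $\gamma_k(D)$, the choice of $s$, and $W$ | $n^2$ |
| $Y_1^*W$ and the $S_k$ | $n^2s^{\omega-2}$ |
| The Krylov products in steps 2 and 5 (Proposition 3.3) | $mns^{\omega-2}$ |
| The scalar problems in steps 3 and 5 (Lemma 3.2) | $(s^2+ms)p=O(mn)$ |
| $Q$ and $D'$ (Proposition 4.2 after scaling, and Lemma 4.1) | $\sum q^\omega\le ns^{\omega-1}$ |
| The products by $Q$ and $Q^*$ | $\sum mq^{\omega-1}\le mns^{\omega-2}$ |

*Table 2.*

The total is $\tilde O(mns^{\omega-2}\ell)$. Random choices occur only in step 4, and only for clusters with at least two elements. ∎

## 6. Proof of Theorem 1.2: the regular case

**Lemma 6.1.** *If $h\ge a$ and $\sigma_j-\sigma_{j+\mu}\ge2^{-h}$ for all $j\le n-\mu$, then $s(\ell)\le\mu+12nh/\ell$.*

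*Proof.* We have $\lambda_j-\lambda_{j+\mu}\ge(\sigma_j-\sigma_{j+\mu})^2\ge2^{-2h}$. So for $\mu\le s\le n$,
$$w_s(\Lambda)\le3h\lceil n/s\rceil\le6nh/s .$$
Take $s=\max(\mu,\lceil12nh/\ell\rceil)$. If this exceeds $n$, use $s(\ell)\le n$ instead. ∎

To prove Theorem 1.2 we may take $a=h$. From the given triplet $(U_0,V_0,\Sigma_0)$, form
$$Y=\begin{pmatrix}V_0\\U_0\Sigma_0\end{pmatrix},\qquad D=\Sigma_0^2,$$
and round them. This loses $O(h)$ bits. For $c'$ large enough we thus have a $c\ell$-approximation with $\ell=3h$.

We iterate Theorem 5.1 until $\ell\ge b$. This takes $O(\log 2b)$ steps, all with $\ell=O(b)$. At each step
$$d_j-d_{j+1}\ge2^{-2h-1}\ge2^{-\ell}.$$
So the clusters are singletons and the computation is deterministic. By Lemma 6.1 with $\mu=1$, a step costs
$$\tilde O\big(mn\ell(1+nh/\ell)^{\omega-2}\big)=\tilde O\big(mn\ell+mn^{\omega-1}h^{\omega-2}\ell^{3-\omega}\big).$$
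Since $\omega\le3$, the sum of these costs is bounded by (1.3).

Apply Lemma 5.2 to the last pair $(Y,D)$. The matrix $B$ is diagonal and close to $D$, so $B=\Lambda$. Hence $(MV\Lambda^{-1/2},V,\Lambda^{1/2})$ is an SVD of $M$. Since $\lambda_n\ge2^{-2h}\ge2^{-\ell}$, the distance from this SVD to
$$(Y_2D^{-1/2},\ Y_1,\ D^{1/2})$$
is $\lesssim2^{-c\ell}$. For $c$ large this is less than $2^{-b-1}$. Evaluating the last triplet within $2^{-b-1}$ costs $\tilde O(mnb)$. ∎

**Remark 6.2.** This algorithm never reads $M$, which is already determined by the initial triplet. Like the iterations of [1], it inverts no matrix.

## 7. Proof of Theorem 1.3: the clusters case

### 7.1. A bound that involves no gap

The classical discriminant argument shows that many distinct eigenvalues of an integer matrix cannot all be very close together.

**Lemma 7.1.** *If no singular value has multiplicity greater than $\nu$, then $s(\ell)\le2\nu+5n\sqrt{a/\ell}$.*

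*Proof.* The characteristic polynomial of $A$ has its coefficients in $\mathbb Z[\mathrm i]\cap\mathbb R=\mathbb Z$. By symmetry, so does $\prod_{i,j}(x-\lambda_i+\lambda_j)$. Its lowest nonzero coefficient gives
$$\prod_{(i,j):\ \lambda_i\ne\lambda_j}|\lambda_i-\lambda_j|\ge1 .$$
There are at most $n^2$ factors, and each is at most $2^{2a}$.

Let $2\nu\le k<n$ and suppose that $\delta=\lambda_j-\lambda_{j+k}\le1$. Among the indices $j,\dots,j+k$, at least $(k+1)(k+1-\nu)\ge k^2/2$ ordered pairs have different eigenvalues. Therefore $\delta^{k^2/2}\,2^{2an^2}\ge1$. It follows that
$$\gamma_k(\Lambda)\le\lceil4an^2/k^2\rceil\le5an^2/k^2 .$$
For $2\nu\le s\le n$ we get
$$w_s(\Lambda)\le\frac{2an}s+\frac{5an^2}{s^2}\sum_{l\ge1}\frac1{l^2}\le\frac{11an^2}{s^2}.$$
Take $s=\max(2\nu,\lceil5n\sqrt{a/\ell}\,\rceil)$. If this exceeds $n$, use $s(\ell)\le n$ instead. ∎

### 7.2. The iteration

Form $A$ and apply Proposition 4.2 to $2^{-2a}A$ with $O(a)$ bits. Rescale and sort the diagonal, and multiply $C$ by the corresponding unitary factor. This gives a $c\ell$-approximation with $\ell=2a$, in expected time $\tilde O(mn^{\omega-1}a)$.

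We then iterate Theorem 5.1 until $\ell\ge b+c$. There are $O(\log 2b)$ steps, all with $\ell=O(b)$. By Lemmas 6.1 and 7.1, the expected cost of a step is
$$\tilde O\big(mn\ell(\mu+nh/\ell)^{\omega-2}\big)\qquad\text{and}\qquad\tilde O\Big(mn\ell\big(\nu+n\sqrt{a/\ell}\,\big)^{\omega-2}\Big)$$
under the respective assumptions of Theorem 1.3. Both expressions are nondecreasing in $\ell$, so the sum over all steps satisfies the two announced bounds. Since $b\ge a$, these bounds also cover the initialization.

### 7.3. The left singular vectors

Let $(Y,D)$ be the last pair and let $V$ be as in Definition 1.1. The errors are at most $2^{-8\ell}$, because $c\ge8$. It remains to produce $U$ and $\Sigma$ in expected time $\tilde O(n^\omega+mn\,s(\ell)^{\omega-2}\ell)$, which is within both bounds.

Let $z$ be the number of indices with $d_j<2^{-2\ell}$. Write $V=(V_+\ V_0)$, where $V_0$ has $z$ columns, and let $D_+$ be the leading block of $D$ of order $n-z$. The proof of Theorem 5.1 shows that $w_{s(\ell)}(D)\le\ell$. Hence $d_j\ge2^{-\ell}-2^{-8\ell}\ge2^{-2\ell}$ for $j\le n-s(\ell)$, and so $z\le s(\ell)$.

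The matrix $X=MV_+D_+^{-1/2}$ satisfies $\|X^*X-I\|\le2^{-6\ell}$. Put $U_+=\operatorname{pol}(X)$. By (4.1), scaling the first $n-z$ columns of $Y_2$ by $D_+^{-1/2}$ gives $U_+$ with error $O(2^{-6\ell})$. Since $\|D_+^{1/2}\|\le2^\ell$, we have
$$\|MV_+-U_+D_+^{1/2}\|\le2^{-5\ell},\qquad\|MV_0\|^2\le2^{-2\ell}+2^{-8\ell}.\tag{7.1}$$

If $z>0$, we complete $U_+$ as follows. Let $R$ be its first $n$ rows. The matrix $RR^*$ has norm at most $1$ and a kernel of dimension at least $z$. Apply Proposition 4.2, with a bounded number of bits, to a dyadic approximation of $RR^*/2$, and keep the columns belonging to the $z$ smallest diagonal entries. In expected time $\tilde O(n^\omega)$ this gives a dyadic $n\times z$ matrix $Z$ with
$$\|Z^*Z-I\|\le1/16,\qquad\|R^*Z\|\le1/4 .$$
Append $m-n$ zero rows to $Z$ and put $Z'=Z-U_+(U_+^*Z)$. Then $U_+^*Z'=0$ and $\|Z'^*Z'-I\|\le1/8$. By Lemma 4.1, we obtain $\operatorname{pol}(Z')$ with error $O(2^{-6\ell})$ in $\tilde O(mnz^{\omega-2}\ell)$ operations.

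Put
$$U=\big(U_+\ \ \operatorname{pol}(Z')\big),\qquad\Sigma=\operatorname{diag}(D_+^{1/2},0).$$
The columns of $U$ are orthonormal, and (7.1) gives $\|MV-U\Sigma\|\le2^{1-\ell}$. We return the computed approximations of $U$ and $\Sigma$, together with $Y_1$. They are within $O(2^{-6\ell})$ of $U$, $\Sigma$ and $V$, so the three residuals are $O(2^{-\ell})$. Since $\ell\ge b+c$, they are at most $2^{-b}$ for $c$ large. ∎
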